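# The Price of Predetermined Sampling in Global Optimization of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree searches such as binary sampling, DIRECT and DOO fix their sample points in advance and visit them from coarse to fine. We determine what this costs in cumulative regret over $T$ exact evaluations of a periodic $s$-Hölder function of $n$ variables. Unrestricted algorithms have minimax regret $\Theta(T^{\max(0,1-s/n)})$. With a bounded number of points per cell, predetermined sampling attains this rate when $s<3$ or $n\le2$. When $s\ge3$, its optimal regret over all scoring rules is $\Theta(\log T)$ for $n=3$ and $\Theta(T^{(n-3)/(n+s-3)})$ for $n\ge4$. It can therefore incur almost $\sqrt T$ regret on classes where bounded regret is possible. More generally, if a cell of side $h$ holds $h^{-\beta}$ predetermined points, we find the optimal regret up to logarithmic factors for all $n$, $s$ and $\beta$. The threshold $3$ becomes $2+\min_{d\in\mathbb N}(d+2\beta/d)$.

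## I. Introduction

### A. Motivation

When each evaluation of a loss function is a decision whose loss is actually paid, a global optimization method should be judged by its cumulative regret. There are two standard designs. Lower-bounding methods compute every query by solving an auxiliary optimization problem. Tree searches lay out their points beforehand and use the data only to decide where to refine.

Gokcesu and Gokcesu [1] showed that, on an interval, the simplest tree search matches the regret bounds then known for lower-bounding methods, at a smaller computational cost. We ask whether predetermined sampling is always this cheap, and how many predetermined points are needed when it is not.

There is a simple obstruction. Suppose the minimizers form a hypersurface. An algorithm must inspect this surface at resolution $h$ to exclude a hidden dip of depth $h^s$. An unrestricted algorithm can place its queries almost exactly on the surface. A tree search must pass through about $h^{1-n}$ fixed points that miss the surface by about $h$, so it pays about $h^{3-n}$. When $s>3$, this exceeds the cost $h^{s-n}$ of unrestricted search.

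Our main work is to show that nothing worse can happen. At every sampling density, quadratic valleys of a suitable codimension account for the whole polynomial price of predetermination, however degenerate the near-optimal set of the objective may be.

### B. Related Works

The lower-bounding approach is due to Piyavskii [2] and Shubert [3], and its cumulative regret was studied in [4]. For $L$-Lipschitz univariate functions, the bounds of [1], [4] are $O(L\log T)$. Fixed sampling rules attain the optimal order $T^{1-1/n}$ for Lipschitz functions when $n\ge2$ [5]. Ozaki and Liu [6] proved this order for the Piyavskii–Shubert algorithm, and a constant bound when $n=1$.

For higher smoothness, Singh [7] proved minimax lower bounds and conjectured that they are tight. The corresponding question for Matérn kernels was posed by Vakili [8] and treated by Iwazaki [9]. Liu [10] recently proved bounded regret on Sobolev balls at the critical smoothness $s=n$.

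Tree searches include DIRECT [11], DOO and SOO [12], and SequOOL [13]. Sufficient grid sizes for maximizing an acquisition function are given in [6], [10], [14]. These works do not give a minimax theory of predetermined sampling at higher smoothness. To our knowledge, both the separation and the trade-off proved here are new.

We borrow several tools. Local polynomial models were used for Hölder bandits in [15], and our designs are barycentric spanners [16]. Lemma 10 iterates the sliding paraboloid argument of Alexandrov, Bakelman and Pucci (see [17]). Its polynomial estimates, and those of Lemma 12, follow Yomdin's approach to near-critical sets [18]. The division into flat and non-flat cubes in Theorem 1 parallels [10, Lemma 7]. That lemma assumes summable approximation errors, which Hölder balls do not have.

### C. Contributions and Organization

The following table gives the optimal regret up to constant factors. We write $x_+=\max(x,0)$.

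| | Unrestricted | Boundedly many predetermined points per cell |
|---|---|---|
| $s<3$ or $n\le2$ | $T^{(1-s/n)_+}$ | $T^{(1-s/n)_+}$ |
| $s\ge3$, $n=3$ | $1$ | $\log T$ |
| $s\ge3$, $n\ge4$ | $T^{(1-s/n)_+}$ | $T^{(n-3)/(n+s-3)}$ |

1. Section II defines predetermined sampling of arbitrary density, with no restriction on scores or randomization.
2. Section III gives a multivariate binary sampling method and a second method for dense sampling sets.
3. Section IV proves the lower bounds and the geometric estimates behind the upper bounds.
4. Section V proves the table (Theorems 1 and 2) and the trade-off between density and regret (Theorem 3).

## II. Problem Definition

Fix $n\ge1$ and $s>0$, and let $m=\lceil s\rceil-1$. We work on the torus $\mathbb R^n/\mathbb Z^n$, so all minima are unconstrained. Remark 4 discusses boxes. Balls $B(x,r)$ are closed and Euclidean. A *cube of depth $k$* is a closed dyadic subcube of $[0,1]^n$ with side $2^{-k}$.

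**Definition 1.** The class $\mathcal F_s$ consists of the $\mathbb Z^n$-periodic functions whose partial derivatives of orders $0,\dots,m$ are bounded by $1$, and whose partial derivatives of order $m$ are $(s-m)$-Hölder with constant $1$.

An algorithm knows $n,s,T$. It chooses $x_1,\dots,x_T$ sequentially, possibly at random, and observes each $f(x_t)$ exactly. Its regret is
$$R_T=\sum_{t=1}^T\Delta(x_t),\qquad \Delta=f-f_*,\qquad f_*=\min f.$$

**Definition 2.** Let $\beta\ge0$ and $A\ge1$. A *hierarchy of density $\beta$* is a sequence $S_0\subset S_1\subset\cdots$ of subsets of the torus with $|S_k|\le A2^{(n+\beta)k}$. The *level* of a point is the least $k$ such that $S_k$ contains it. An algorithm is *$\beta$-predetermined* if:

1. it fixes such a hierarchy, possibly at random, before the first evaluation, and queries only its points;
2. it queries a point of level $k\ge1$ only after querying a point of smaller level within distance $A2^{-k}$.

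**Remark 1.** Consider a search that splits boxes into two or three equal parts along a longest side and evaluates their centers. It is $0$-predetermined: let $S_k$ consist of the centers of all possible boxes with longest side at least $2^{-k}$. This covers DIRECT, and DOO, SOO and SequOOL with their usual partitions. Binary sampling is also $0$-predetermined. Methods that refine a cell without evaluating it, such as BaMSOO [19], are outside the definition.

Let $V_T$ be the infimum of $\sup_{f\in\mathcal F_s}\mathbb ER_T$ over all algorithms. Let $V_T(\beta)$ be the infimum over $\beta$-predetermined algorithms. Our lower bounds hold for every $A$, and our upper bounds hold once $A\ge A_0(n,s,\beta)$. Positive constants $c,C$ depend only on $n,s,\beta,A$ and may change between occurrences.

Define
$$\kappa=2+\min_{d\in\{1,2,\dots\}}\Big(d+\frac{2\beta}d\Big),\qquad p=\min(s,\kappa),\qquad \gamma=\frac{(n-p)_+}{s+(n-p)_+}.\tag{1}$$
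Thus $\kappa=3$ when $\beta=0$. For unrestricted algorithms we put $p=s$, which gives $\gamma=(1-s/n)_+$.

If $P$ is the degree-$m$ Taylor polynomial of $f$ at $x$, then
$$\|D^j(f-P)(y)\|\le C|y-x|^{s-j},\qquad 0\le j\le m.\tag{2}$$
Bounding the second difference of $\Delta$ and using $\Delta(x-v)\ge0$ gives
$$\Delta(x+v)\le2\Delta(x)+C|v|^{\min(s,2)}.\tag{3}$$

**Lemma 1.** (a) If a $\beta$-predetermined algorithm has queried $x$, then for every $k$ it has queried a point of $S_k\cap B(x,A2^{-k})$.

(b) Suppose that a point of $S_i\cap B(x,A2^{-i}/3)$ has been queried for every $i<j$. Then any point of $S_j\cap B(x,A2^{-j}/3)$ may be queried.

*Proof.* For (a), follow the earlier points supplied by Definition 2 until the level is at most $k$. The levels strictly decrease, so the distance traveled is at most $\sum_{i>k}A2^{-i}=A2^{-k}$. For (b), let the new point have level $i\ge1$. Then $i\le j$, and the given point of $S_{i-1}$ is within $A(2^{-j}+2^{1-i})/3\le A2^{-i}$ of it. ∎

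## III. The Sampling Methods

### A. Algorithmic Framework

Both methods run phases $k=0,\dots,K$, where
$$K=\Big\lceil\frac{\log_2T}{s+(n-p)_+}\Big\rceil .$$
In phase $k$ we write $h=2^{-k}$. The last phase returns a point $\hat x$ with $\Delta(\hat x)\le C2^{-Ks}$. The method then queries a nearest point to $\hat x$ in each of $S_0,S_1,S_2,\dots$, one per round. Our sets $S_j$ contain the grid $2^{-j}\mathbb Z^n$, so Lemma 1(b) permits these queries. An unrestricted method simply repeats $\hat x$.

By (3), this final stage costs at most $C(1+T2^{-Ks})\le CT^\gamma$. Stopping at time $T$ can only lower the regret. Hence, if $L_k$ is the regret of the complete phase $k$,
$$R_T\le CT^\gamma+\sum_{k=0}^KL_k,\qquad\text{and}\qquad 2^{K(n-p)_+}\le CT^\gamma.\tag{4}$$

### B. Multivariate Binary Sampling

Let $b=\max(m,1)$ and $S_k=(2^{-k}/b)\mathbb Z^n$. The *stencil* of a cube $Q$ of depth $k$ is $S_k\cap Q$. Let $P_Q$ be the least-squares polynomial of degree at most $b$ fitted to $f$ on the stencil. This fit reproduces polynomials of degree at most $m$. By (2) and scaling, there is a constant $C_0\ge1$ with
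$$|f-P_Q|\le C_0h^s\quad\text{on }Q.\tag{5}$$

Initially the unit cube is active. Phase $k$ has three steps.

1. Query those stencil points of the active cubes that have not yet been queried.
2. Compute $\mu_Q=\min_QP_Q$ for each active cube, and let $\mu_k$ be the least of these values.
3. Keep the cubes with $\mu_Q\le\mu_k+2C_0h^s$. Their children are the next active cubes.

The point $\hat x$ is one at which $\mu_K$ is attained.

**Lemma 2.** This method is $0$-predetermined. Every kept cube $Q$ contains a point $x_Q$ with $\Delta(x_Q)\le4C_0h^s$, and $\Delta(\hat x)\le2C_02^{-Ks}$.

*Proof.* The stencils of all ancestors of an active cube have been queried, so Lemma 1(b) applies. By (5), $\mu_k\ge f_*-C_0h^s$. An active cube containing a minimizer has $\mu_Q\le f_*+C_0h^s$ and is therefore kept. By induction, $|\mu_k-f_*|\le C_0h^s$ in every phase. Now apply (5) at a minimizer of $P_Q$. ∎

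**Remark 2.** For $n=1$ and $s\le2$, $\mu_Q$ is the smaller endpoint value, as in the score of [1]. For $s\le3$, computing $\mu_Q$ only requires minimizing a quadratic on a cube.

### C. Sampling with Designs

The second method maintains compact sets $X_0=[0,1]^n\supset X_1\supset\cdots$. Phase $k$ processes every cube $Q$ of depth $k$ that meets $X_k$.

1. Choose at most $\binom{n+m}n$ *targets* $z_i\in X_k\cap Q$ and polynomials $\ell_i$ such that, on $X_k\cap Q$, we have $|\ell_i|\le1$ and $P=\sum_iP(z_i)\ell_i$ for all $P$ of degree at most $m$.
2. Obtain values $v_i$ with $|v_i-f(z_i)|\le h^s$, and put $P_Q=\sum_iv_i\ell_i$.
3. When all cubes have been processed, set $\mu_k=\min_Q\min_{X_k\cap Q}P_Q$ and
$$X_{k+1}=\bigcup_Q\{x\in X_k\cap Q:\ P_Q(x)\le\mu_k+3C_0h^s\}.$$

For Step 1, take a basis of the polynomials restricted to $X_k\cap Q$, maximize the absolute determinant of its evaluation matrix, and use Cramer's rule. Applying Step 1 to a Taylor polynomial shows that (5) holds on $X_k\cap Q$, after enlarging $C_0$. Again $\hat x$ attains $\mu_K$.

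**Lemma 3.** Let $C_1=5\cdot2^sC_0$. For every $k$, we have $|\mu_k-f_*|\le C_0h^s$ and, within the unit cube,
$$\{\Delta\le h^s\}\subset X_k\subset\{\Delta\le C_1h^s\}.$$

*Proof.* The inclusions hold for $k=0$. If they hold for $k$, then $X_k$ contains a minimizer, which gives the bound on $\mu_k$. Step 3 then retains every point of $X_k$ with $\Delta\le C_0h^s$, and only points with $\Delta\le5C_0h^s$. This gives the inclusions for $k+1$. ∎

An unrestricted algorithm performs Step 2 by querying the targets. A predetermined algorithm has to approach them through its hierarchy.

### D. Determination of the Queries in a Dense Hierarchy

In this subsection $s>3$ and $\beta>0$. Put $a=n(n+2)$.

**Lemma 4.** There is a hierarchy of density $\beta$ such that $S_j$ contains $2^{-j}\mathbb Z^n$ and meets every set
$$\{y\in B(x,a2^{-j}):P(y)\le0\},\qquad \deg P\le m,$$
whose volume in $\mathbb R^n$ is at least $(j+1)2^{-(n+\beta)j}$.

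*Proof.* By periodicity we may take $x\in[0,1]^n$. The sets form a semialgebraic family of bounded VC dimension. For such a family and any probability measure, the $\varepsilon$-net theorem [20] gives $O(\eta^{-1}\log(2/\eta))$ points meeting every member of measure at least $\eta$. For the uniform measure on $[-a,1+a]^n$, it gives a suitable net of size $C2^{(n+\beta)j}$. Let $S_j$ be the union of the nets and grids with indices at most $j$, reduced modulo $\mathbb Z^n$. ∎

To evaluate a target $z$ in phase $k$, we query one point $y_j\in S_j\cap B(z,a2^{-j})$ for each
$$j=k,k+1,\dots,\lceil sk+\log_2(a\sqrt n)\rceil.$$
Among the available points, represented in $[0,1)^n$, we choose one that lies in $X_i$ for the largest $i\le k$. Since $f$ is $\sqrt n$-Lipschitz, the last value observed is within $h^s$ of $f(z)$.

**Lemma 5.** The resulting method is $\beta$-predetermined, and
$$\Delta(y_j)\le Ch^s+C\min_{S_j\cap B(z,a2^{-j})}\Delta.$$

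*Proof.* For $i<k$, a cube of depth $i$ containing $z$ meets $X_i$ and so had a target in phase $i$. Thus a point of $S_i$ within $(a+\sqrt n)2^{-i}$ of $z$ has been queried. For $k\le i<j$, the point $y_i$ has been queried. Hence Lemma 1(b) applies.

Now let $i\le k$ be largest with $y_j\in X_i$. Lemma 3 gives $\Delta(y_j)\le C_12^{-is}$, which suffices if $i=k$. If $i<k$, no available point lies in $X_{i+1}$, so all of them have $\Delta>2^{-(i+1)s}$. ∎

## IV. General Cumulative Regret Analysis

### A. Lower Bounds

Fix a smooth function $\phi\ge0$ supported in the unit ball, with $\phi(0)=1$. For $1\le d\le n$ and $\xi\in[0,1]^d$, define the valley
$$g_\xi(x)=\epsilon\sum_{i=1}^d\sin^2\pi(x_i-\xi_i).$$
Choose $\epsilon=\epsilon(n,s)>0$ so small that $g$ and $g-\epsilon h^s\phi((\cdot-z)/h)$ belong to $\mathcal F_s$ whenever $g$ is zero or a valley and $h\le1/4$. The bump is extended periodically.

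**Lemma 6.** Let an algorithm have worst-case expected regret $R$. Suppose that $g$ is zero or a valley, $g(z)=0$, $h\le1/4$ and $\epsilon h^sT\ge2R$. Then, when run on $g$, the algorithm queries $B(z,h)$ with probability at least $1/2$. Moreover, $R\ge cT^{(1-s/n)_+}$.

*Proof.* A run on $g$ that avoids the ball is also a run on the perturbed function, where it has regret at least $\epsilon h^sT$. This proves the first claim.

Take $g=0$ and $h=cT^{-1/n}$, with $c$ small enough that there are more than $2T$ disjoint balls of radius $h$. They cannot all be queried with probability at least $1/2$, so $R\ge cT^{1-s/n}$. Applying this to the first query alone gives $R\ge c$. ∎

**Lemma 7.** If $\kappa<n$, then $V_T(\beta)\ge cT^{(n-\kappa)/(s+n-\kappa)}$. If $\kappa=n$, then $V_T(\beta)\ge c\log T$.

*Proof.* Let $d$ attain the minimum in (1), so that $d<n$. Take a $\beta$-predetermined algorithm with worst-case expected regret $R$. Run it on $g_\xi$, with $\xi$ uniform and independent of its hierarchy. The zero set $\Gamma$ of $g_\xi$ is a subtorus of dimension $n-d$, and $g_\xi\ge4\epsilon\operatorname{dist}(\cdot,\Gamma)^2$.

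Let $k_*$ be the largest integer with $\epsilon2^{-k_*s}T\ge2R$. If $k_*<2$, then $R\ge cT$ and we are done. Otherwise fix $2\le k\le k_*$ and put $h=2^{-k}$.

Choose at least $c_1h^{d-n}$ points of $\Gamma$ at mutual distances greater than $2(A+1)h$. By Lemmas 6 and 1(a), each has a queried point of $S_k$ within distance $(A+1)h$, with probability at least $1/2$. So the expected number of distinct queried points of $S_k$ is at least $c_1h^{d-n}/2$.

By independence, the expected number of all points of $S_k$ within distance $\delta$ of $\Gamma$ is at most $Ah^{-n-\beta}(2\delta)^d$. This equals $c_1h^{d-n}/4$ for $\delta=c_2h^{1+\beta/d}$, with a suitable $c_2$. Therefore
$$\mathbb E\,\#\{t:g_\xi(x_t)>\tau_k\}\ge\frac{c_1}4\,2^{k(n-d)},\qquad \tau_k=4\epsilon c_2^2\,2^{-k(2+2\beta/d)}.$$
Integrating over the disjoint intervals $(\tau_{k+1},\tau_k)$ gives
$$R\ge\int_0^\infty\mathbb E\,\#\{t:g_\xi(x_t)>\tau\}\,d\tau\ge c\sum_{k=2}^{k_*}2^{k(n-\kappa)}.$$

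By maximality, $2^{k_*s}\ge cT/R$. If $\kappa<n$, we obtain $R\ge c(T/R)^{(n-\kappa)/s}$, which is the first claim. If $\kappa=n$, we obtain $k_*\le CR$ and hence $T\le CRe^{CR}$. Since $R\ge c$, this gives the second claim. ∎

### B. The Cost of Stencils

**Lemma 8.** Let $p=\min(s,3)$. The cubes kept in phase $k$ of binary sampling satisfy
$$\sum_Q\max_Q\Delta\le Ch^{p-n}.$$

*Proof.* If $p\le2$, each term is at most $Ch^p$ by Lemma 2 and (3).

Let $2<p\le3$. At the point $x_Q$ of Lemma 2, write $M=D^2f(x_Q)$ and $\lambda=\|M\|$, and put $\ell_Q=\lambda^{1/(p-2)}\le C$. Taylor's formula gives
$$\Delta(x_Q+v)=\Delta(x_Q)+\nabla f(x_Q)\cdot v+\tfrac12v^\top Mv+O(|v|^p).$$
Using $\Delta\ge0$ at $x_Q\pm v$ with $|v|=h$, we obtain
$$M\succeq-Ch^{p-2}I,\qquad |\nabla f(x_Q)|\le\tfrac12\lambda h+Ch^{p-1}.$$
Consequently $\max_Q\Delta\le C(h^p+\lambda h^2)$.

Fix a large constant $\Lambda$. The cubes with $\ell_Q\le\Lambda h$ contribute at most $Ch^{p-n}$. Each other cube has $\operatorname{tr}M\ge\lambda/2$, so we can assign it a direction $i$ with $M_{ii}\ge\lambda/(2n)$. For $v=te_i+w$ with $w\perp e_i$, $|w|\le\sqrt n\,h$ and $|t|\ge h$,
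$$\Delta(x_Q+v)\ge\frac{\lambda t^2}{4n}-C\lambda h|t|-C|t|^p.$$
For suitable constants $C'$ and $c'$, this exceeds $4C_0h^p$ whenever $C'h\le|t|\le c'\ell_Q$. No point $x_{Q'}$ can lie in this region.

Consider one row of cubes in direction $i$, and the cubes in it that were assigned this direction. Split them by position modulo $\lceil C'\rceil+1$. Within a class, the $i$-th coordinates of $x_Q$ and $x_{Q'}$ differ by at least $C'h$, and hence by more than $c'\max(\ell_Q,\ell_{Q'})$. It follows that $\sum\ell_Q\le C$ over the row.

Since $\ell_Q\ge h$ and $p\le3$, we have $\lambda h^2=\ell_Q^{p-2}h^2\le\ell_Qh^{p-1}$. Summing over the $nh^{1-n}$ rows completes the proof. ∎

When $s=n$, summing over phases loses a logarithm. The next lemma avoids this loss by using the reuse of stencil points.

**Lemma 9.** Let $\mathcal T$ be a finite family of dyadic cubes, closed under taking parents, with $\max_Q\Delta\le\Lambda\operatorname{vol}Q$ for all $Q\in\mathcal T$. Then the sum of $\Delta$ over the distinct stencil points of these cubes and their children is at most $C\Lambda$.

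*Proof.* Call a child a leaf if it is not in $\mathcal T$. The leaves have disjoint interiors. A stencil point of a cube is a stencil point of each child containing it, so every point in the sum belongs to the stencil of a leaf. A leaf $Q$ has at most $(b+1)^n$ stencil points, each with $\Delta\le2^n\Lambda\operatorname{vol}Q$. ∎

### C. The Geometry of Sublevel Sets

A dense hierarchy offers a cheap query wherever a low sublevel set has enough volume. We first show that this volume can be small only if the Hessian is large at points of small gradient. We then show that such points are rare.

Write $\sigma_1\ge\dots\ge\sigma_n$ for singular values. Recall that $\sigma_1\cdots\sigma_i$ is comparable to the largest absolute $i\times i$ minor, with constants depending only on $n$.

**Lemma 10.** Let $P$ be a polynomial of degree at most $m$, let $q>0$, and let $0<r_1\le\dots\le r_n$. Suppose that $P(x)\le q$ and that, on $\mathcal B=B(x,ar_n)$,
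$$P\ge0,\qquad \sigma_i(D^2P)\le\Lambda\Big(\frac q{r_i^2}+\frac{|\nabla P|}{r_i}\Big)\quad(1\le i\le n).$$
Then
$$\operatorname{vol}\{y\in\mathcal B:P(y)\le(n+1)q\}\ge c\,r_1\cdots r_n,$$
where $c$ depends only on $n,m,\Lambda$.

*Proof.* We prove the following claim by induction on $i$. If $B(u,(n+2)ir_i)\subset\mathcal B$ and $P(u)\le(n+1-i)q$, then the part of this ball where $P\le(n+1)q$ has volume at least
$$c\,r_1\cdots r_{i-1}\,r_i^{\,n-i+1}.$$
The case $i=n$, $u=x$ is the lemma.

Put $r=r_i$, and define
$$G(y)=y+\frac{r^2}{2q}\nabla P(y),$$
$$E=\{y\in B(u,(n+2)r):\ P(y)\le(n+2-i)q,\ G(y)\in B(u,r)\}.$$
Given $z\in B(u,r)$, minimize $P(y)+q|y-z|^2/r^2$ over $B(u,(n+2)r)$. Comparison with $y=u$ shows that the minimum is at most $(n+2-i)q$. Since $P\ge0$, a minimizer satisfies $|y-z|\le\sqrt{n+1}\,r$, so it is an interior point. Thus $G(y)=z$ and $y\in E$. This proves that $G(E)=B(u,r)$.

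On $E$ we have $|G(y)-y|\le(n+3)r$, so $|\nabla P|\le Cq/r$. The hypothesis gives $\sigma_i(DG)\le C$, and therefore
$$|\det DG|\le C\,\sigma_1(DG)\cdots\sigma_{i-1}(DG)\quad\text{on }E.\tag{6}$$
For $i=1$, the area formula yields $\operatorname{vol}E\ge cr^n$, which is the claim.

Let $i>1$, and let $W$ be any ball of radius $\rho=2(n+2)(i-1)r_{i-1}$. By (6),
$$\operatorname{vol}G(E\cap W)\le C\sum_{|I|=|J|=i-1}\int_{E\cap W}\Big|\det\frac{\partial G_I}{\partial y_J}\Big|\,dy.$$
Each integrand is the absolute Jacobian of the polynomial map $y\mapsto(G_I(y),y_{J^c})$. This map sends $E\cap W$ into a box of volume $(2r)^{i-1}(2\rho)^{n-i+1}$. By Bézout's theorem, each value has at most $C$ preimages with nonzero Jacobian. The area formula gives
$$\operatorname{vol}G(E\cap W)\le Cr^{i-1}\rho^{n-i+1}.$$

Take a maximal subset of $E$ with mutual distances greater than $\rho$. The balls of radius $\rho$ around its points cover $E$. Since $G(E)=B(u,r)$, the subset has at least $c(r_i/r_{i-1})^{n-i+1}$ points. The balls of radius $\rho/2$ around them are disjoint and lie in $B(u,(n+2)ir_i)$. Each satisfies the hypothesis of the claim for $i-1$. Adding their contributions gives volume at least
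$$c\,(r_i/r_{i-1})^{n-i+1}\,r_1\cdots r_{i-2}\,r_{i-1}^{\,n-i+2}=c\,r_1\cdots r_{i-1}\,r_i^{\,n-i+1}.\qquad∎$$

We next use the quasi-convex decomposition theorem of Kurdyka and Parusiński [21], in its form with parameters:

*A semialgebraic subset of $\mathbb R^N\times\mathbb R^n$ can be partitioned into finitely many semialgebraic parts such that, in each fiber of each part over a point of $\mathbb R^N$, any two points $z,z'$ are joined within that fiber by a curve of length at most $M_n|z-z'|$.*

**Lemma 11.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $m$. The set
$$U=\{y:\ |D\Phi(y)v|\ge|v|\text{ for all }v\}$$
is a union of at most $C$ sets, on each of which $|y-y'|\le C|\Phi(y)-\Phi(y')|$. The constant depends only on $n$ and $m$.

*Proof.* Let $t$ be the coefficient vector of $\Phi$. The set $\{(t,z,y):y\in U_t,\ \Phi_t(y)=z\}$ is semialgebraic. By Bézout's theorem, its fibers over $(t,z)$ are finite. By cylindrical decomposition [22], it is a finite union of graphs of continuous maps $y=\psi(t,z)$ with semialgebraic domains. Partition these domains by the theorem above, with $t$ as the parameter.

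Fix $t$ and one of the resulting fibers $Y$. Near any $z\in Y$, continuity forces $\psi(t,\cdot)$ to agree on $Y$ with the local inverse of $\Phi_t$ at $\psi(t,z)$. That inverse is $2$-Lipschitz near $z$. Hence $\psi(t,\cdot)$ at most doubles the lengths of curves in $Y$, so it is $2M_n$-Lipschitz on $Y$. The sets $\psi(t,Y)$ cover $U_t$, and their number is bounded independently of $t$. ∎

For the rest of this section let $s>3$ and $\beta>0$, so that $3<p\le s$. Fix $h=2^{-k}$. For $H\in\{h,2h,4h,\dots,1\}$, define
$$Z_i(H)=\{y:\ \sigma_i(D^2f(y))\ge H^{p-2},\ |\nabla f(y)|\le hH^{p-2}\}.$$
The next lemma says that this set has codimension at least $i$ at all scales between $h$ and $H$.

**Lemma 12.** For $h\le\rho\le H$, the intersection of $Z_i(H)$ with any axis-parallel cube of side $H$ is covered by $C(H/\rho)^{n-i}$ sets of diameter at most $C\rho$.

*Proof.* Put $\lambda=H^{p-2}$. It suffices to treat a cube $W$ of side $\eta H$, where $\eta$ is a small constant fixed below. Let $P$ be the Taylor polynomial of $f$ at its center. By (2),
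$$\|D^2f-D^2P\|\le C(\eta H)^{s-2}\le C\eta\lambda\quad\text{on }W.\tag{7}$$

Let $y\in W\cap Z_i(H)$ and $M=D^2P(y)/\lambda$. For small $\eta$ we have $\sigma_i(M)\ge1/2$. Choose an $i\times i$ submatrix $M_{IJ}$ of largest absolute determinant. By Cramer's rule, the entries of $M_{IJ}^{-1}M_{IJ^c}$ have absolute value at most $1$, and those of $M_{IJ}^{-1}$ at most $C/\sigma_i(M)$. Thus the polynomial map
$$\Phi_{IJ}(y)=\big(\nabla_IP(y)/\lambda,\ y_{J^c}\big)$$
satisfies $\|D\Phi_{IJ}(y)^{-1}\|\le C$ at this point.

Apply Lemma 11 to a constant multiple of each $\Phi_{IJ}$. This splits $W\cap Z_i(H)$ into at most $C$ pieces. On each piece, for some $I,J$,
$$|y-y'|\le C|\Phi_{IJ}(y)-\Phi_{IJ}(y')|,$$
with constants independent of $\eta$. Define $\Psi$ like $\Phi_{IJ}$, with $f$ in place of $P$. By (7), $\Psi-\Phi_{IJ}$ is $C\eta$-Lipschitz on $W$. Fixing $\eta$ small enough, we get $|y-y'|\le C|\Psi(y)-\Psi(y')|$ on the piece.

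Finally, $\Psi$ maps the piece into the product of $[-h,h]^i$ and an $(n-i)$-dimensional cube of side $H$. Cover this product by $C(H/\rho)^{n-i}$ cubes of side $\rho$, and take their preimages in the piece. ∎

### D. The Cost of a Dense Hierarchy

**Lemma 13.** Use the hierarchy of Lemma 4. For every $f\in\mathcal F_s$ and every $k$, the cubes $Q$ of depth $k$ can be given numbers $q_Q\ge h^p$ with the following properties.

(a) $\sum_Qq_Q\le C(k+1)^{n+2}h^{p-n}$.

(b) If $x\in Q$, $\Delta(x)\le C_1h^s$ and $j\ge k$, then some $y\in S_j\cap B(x,a2^{-j})$ has $\Delta(y)\le Cq_Q$.

*Proof.* Put $\theta=C_2(k+1)h^\beta$, where $C_2$ is a large constant fixed in Step 3. If $\theta>1$, then $k$ is bounded and we may take $q_Q=1$. So assume $\theta\le1$.

*Step 1: the profile of a cube.* Let $Q^*$ be the closed $ah$-neighborhood of $Q$. Let $H_i$ be the largest $H$ for which $Z_i(H)$ meets $Q^*$, and put $H_i=h$ if there is none. Then $1\ge H_1\ge\dots\ge H_n\ge h$. We call this sequence the *profile* of $Q$. There are at most $(k+1)^n$ profiles. Define
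$$q_Q=\max\Big\{h^p,\ \max_{1\le i\le n}h^2\theta^{2/i}(H_1\cdots H_i)^{(p-2)/i}\Big\}.\tag{8}$$

For $y\in Q^*$ we have
$$\sigma_i(D^2f(y))\le C\big(H_i^{p-2}+|\nabla f(y)|/h\big).\tag{9}$$
To see this, let $\lambda$ be the expression in parentheses. If $\lambda\ge1$, use the boundedness of the Hessian. Otherwise let $H$ be the least power of two with $H^{p-2}>\lambda$. Then $H_i<H\le1$, so $y\notin Z_i(H)$, although $|\nabla f(y)|\le hH^{p-2}$. Hence $\sigma_i(D^2f(y))<H^{p-2}\le2^{p-2}\lambda$.

*Step 2: proof of (a).* Fix a profile and put $H_{n+1}=h$. In a dyadic cube of side $H_i$, at most $C(H_i/H_{i+1})^{n-i}$ dyadic subcubes of side $H_{i+1}$ contain a cube with this profile. This is trivial if $H_i=h$. Otherwise each cube with this profile is within $ah$ of $Z_i(H_i)$, and we apply Lemma 12 with $\rho=H_{i+1}$ to a bounded number of neighboring cubes of side $H_i$.

The number of cubes with the given profile is therefore at most
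$$CH_1^{-n}\prod_{i=1}^n\Big(\frac{H_i}{H_{i+1}}\Big)^{n-i}=\frac C{H_1\cdots H_n}.$$
Fix $i$ and let $\bar H=(H_1\cdots H_i)^{1/i}\in[h,1]$. The last bound is at most $Ch^{i-n}\bar H^{-i}$. So the $i$-th term of (8), summed over these cubes, is at most
$$Ch^{2+i-n}\,\theta^{2/i}\,\bar H^{\,p-2-i}.$$
If $i>p-2$, this is at most $Ch^{p-n}$, because $\bar H\ge h$ and $\theta\le1$. If $i\le p-2$, it is at most
$$C(k+1)^2h^{2+i+2\beta/i-n}\le C(k+1)^2h^{p-n},$$
because $2+i+2\beta/i\ge\kappa\ge p$. The terms $h^p$ contribute $h^{p-n}$ in total. Summing over $i$ and over the profiles proves (a).

*Step 3: proof of (b).* By adding $Ch^s$ to the Taylor polynomial of $\Delta$ at $x$, we obtain a polynomial $P$ with $\Delta\le P\le\Delta+Ch^s$ on $B(x,ah)$. Thus $P(x)\le q:=C_3q_Q$ for a constant $C_3\ge1$. Put
$$r=2^{-j},\qquad r_i=\min\Big(r,\sqrt{q/H_i^{p-2}}\Big).$$
Then $r_1\le\dots\le r_n\le r\le h$. By (2), (9) and $h^{s-2}\le H_i^{p-2}$, we have on $B(x,ah)$
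$$\sigma_i(D^2P)\le C\big(H_i^{p-2}+|\nabla P|/h\big)\le C\big(q/r_i^2+|\nabla P|/r_i\big),$$
with $C$ independent of $C_2$. Lemma 10 shows that the set $E=\{y\in B(x,ar):P(y)\le(n+1)q\}$ satisfies
$$\operatorname{vol}E\ge c\,r_1\cdots r_n\ge c\,r^n\prod_{i=1}^n\min\Big(1,\ h^{-1}\sqrt{q/H_i^{p-2}}\Big).$$
The factors of the last product are nondecreasing in $i$. So the product equals either $1$ or $q^{i/2}h^{-i}(H_1\cdots H_i)^{-(p-2)/2}$ for some $i$. By (8) and $\theta\le1$, it is at least $\theta$.

Since $\beta>0$ and $j\ge k$, we have $(j+1)2^{-\beta j}\le C(k+1)h^\beta$. For large enough $C_2$, it follows that $\operatorname{vol}E\ge(j+1)2^{-(n+\beta)j}$. By Lemma 4, $E$ contains a point of $S_j$. At that point $\Delta\le P\le(n+1)C_3q_Q$. ∎

## V. Results for Various Sampling Sets

Throughout this section $T\ge2$.

### A. Unrestricted Sampling

We first establish the benchmark. Only the case $s=n$ needs more than a standard summation.

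**Theorem 1.** For all $n$ and $s$, $V_T=\Theta(T^{(1-s/n)_+})$.

*Proof.* The lower bound is Lemma 6. For the upper bound, run the method of Section III-C and query the targets directly. By Lemma 3, a processed cube costs at most $Ch^s$, so $L_k\le C2^{k(n-s)}$. With (4), this proves the theorem for $s\ne n$.

For $s=n$, we modify the method. Certain cubes are *plain*, beginning with the unit cube. When a plain cube is processed, we obtain $P_Q$ from its stencil, without repeating earlier queries. Such a cube is *flat* if $\max_QP_Q\le\mu_k+\Lambda h^n$, where $\Lambda$ is a large constant. The children of flat cubes are plain, and all other cubes use targets. Lemma 3 remains valid, with constants independent of $\Lambda$.

A flat cube has $\max_Q\Delta\le(\Lambda+2C_0)\operatorname{vol}Q$. By Lemma 9, all stencil queries together cost $O(1)$.

Every processed cube that uses targets descends from a processed plain cube $W$ that is not flat. These cubes $W$ have disjoint interiors. If $W$ has side $w$, then $\max_W\Delta\ge(\Lambda-2C_0)w^n$. Let $Q\subset W$ be dyadic with side $h$, and let $P$ be a Taylor polynomial of $\Delta$ at a point of $Q$. Its degree is at most $n-1$, so by (2),
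$$\max_Q|P|\ge c(h/w)^{n-1}\max_W|P|\ge c(\Lambda-C)h^n.$$

By Markov's inequality for polynomials, there is an integer $l=l(n)\ge1$ such that $|P|\ge\frac12\max_Q|P|$ on some dyadic cube $l$ generations below $Q$. For large $\Lambda$, (2) and $\Delta\ge0$ give $\Delta>C_1h^n$ on that cube. By Lemma 3, neither it nor its descendants are processed.

Thus the total volume of the processed descendants of $W$ shrinks by a factor $1-2^{-nl}$ every $l$ generations. Each costs at most $C$ times its volume, so together they cost at most $C\operatorname{vol}W$. Summing over $W$ completes the proof. ∎

### B. Binary Sampling and Other Tree Searches

**Theorem 2.** We have
$$V_T(0)=\begin{cases}\Theta\big(T^{(1-s/n)_+}\big),&s<3\text{ or }n\le2,\\[2pt] \Theta(\log T),&s\ge3\text{ and }n=3,\\[2pt] \Theta\big(T^{(n-3)/(n+s-3)}\big),&s\ge3\text{ and }n\ge4.\end{cases}$$
The binary sampling method of Section III-B attains these rates.

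*Proof.* The lower bounds are Lemmas 6 and 7 with $\kappa=3$.

Phase $0$ costs $O(1)$. Phase $k+1$ makes at most $(2b+1)^n$ queries in each cube kept in phase $k$. By Lemma 8, $L_k\le C2^{k(n-p)}$ with $p=\min(s,3)$. Then (4) gives $O(T^\gamma)$ if $p\ne n$ and $O(\log T)$ if $p=n$.

It remains to remove the logarithm when $s=n\le2$. In that case, Lemma 2 and (3) give $\max_Q\Delta\le C\operatorname{vol}Q$ for every kept cube. Lemma 9 then bounds the cost of all phases by a constant. ∎

The principle of [1], that predetermined points suffice, therefore holds in every dimension below smoothness three. For $s>3$ and $n\ge4$, every $0$-predetermined method loses a power of $T$. At $s=n=4$, its best regret is of order $T^{1/5}$, while $V_T$ is bounded. Along $s=n$, the exponent $(n-3)/(2n-3)$ tends to $1/2$ and $V_T$ remains bounded in $T$.

### C. Sampling Sets of Arbitrary Density

**Theorem 3.** For all $n\ge1$, $s>0$ and $\beta\ge0$, with $p$ and $\gamma$ as in (1),
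$$cT^\gamma\le V_T(\beta)\le CT^\gamma(\log T)^{n+4}.$$
If $p>n$, then $V_T(\beta)=\Theta(1)$.

*Proof.* If $p=s$ or $p\ge n$, the lower bound follows from Lemma 6. Otherwise $p=\kappa<n$, and it is Lemma 7.

If $s\le3$ or $\beta=0$, the upper bounds follow from Theorem 2. Otherwise use the method of Sections III-C and III-D. In phase $k$, a processed cube $Q$ has a bounded number of targets, and each target requires at most $C(k+1)$ queries. By Lemmas 3, 5 and 13(b), each of these queries costs at most $Cq_Q$. Lemma 13(a) gives
$$L_k\le C(k+1)^{n+3}\,2^{k(n-p)}.$$
Now apply (4). If $p>n$, the series converges. ∎

**Corollary 1.** Let $u=\min(s,n)$. Predetermined sampling of density $\beta\ge0$ attains the unrestricted regret exponent if and only if
$$\beta\ge\frac12\max_{d\in\{1,2,\dots\}}d\,(u-2-d).$$
For an integer $u\ge2$, this condition is $\beta\ge\frac12\lfloor(u-2)^2/4\rfloor$.

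*Proof.* By (1), $\gamma=(1-s/n)_+$ exactly when $\kappa\ge u$. This means that $2+d+2\beta/d\ge u$ for every $d$. ∎

The required density exponent thus grows quadratically in $\min(s,n)$. As points are added, the hardest valley changes from a hypersurface to a surface of codimension about $\sqrt{2\beta}$. For $\beta>0$, we do not determine the logarithmic factor in general, and we make no claim about the running time of the method.

### D. Other Function Classes

**Remark 3.** For non-integer $s$, Theorems 1–3 also hold for the unit ball of the periodic Sobolev space $H^{s+n/2}$, which is the native space of the periodic Matérn kernel of smoothness $s$. By Sobolev embedding, this ball lies in a constant multiple of $\mathcal F_s$. For small $\epsilon$ it contains all the functions of Section IV-A, because the bumps $h^s\phi(\cdot/h)$ have bounded $H^{s+n/2}$ norm. Thus binary sampling is minimax optimal for Matérn smoothness $1/2$, $3/2$ and $5/2$. For smoothness $7/2$ and $n\ge3$, no $0$-predetermined method is.

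**Remark 4.** Theorem 2 also holds without periodicity, for functions on $\mathbb R^n$ that satisfy the bounds of Definition 1 and have a global minimizer in the search box $[0,1]^n$. Binary sampling queries only this box, and its analysis uses only those bounds and $\Delta\ge0$ on $\mathbb R^n$. The lower bounds apply because this class contains $\mathcal F_s$. Our upper bounds do not cover constrained minima with nonzero gradient.
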